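# Rate-Optimal Gaussian Process based Tracking Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Process model can replace high feedback gains in the control of an unknown Euler-Lagrange system. Existing guarantees for such controllers bound the tracking error by the pointwise model error. We show that the decisive quantity is smaller: it is the time integral of the model error along the reference. We give a computed torque law without acceleration feedback whose error converges exponentially to a ball determined by the posterior variance of this integral. For a periodic reference and $m$ suitably placed noisy samples, the radius is of order $m^{-1/2}$, in every dimension and for arbitrarily low base gains. No static state feedback with bounded gain attains a better order. For Matérn kernels, no bound proportional to the pointwise model error reaches this order.

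## 1 Introduction

Computed torque control (CTC) cancels the dynamics of an Euler-Lagrange (EL) system with a model and leaves the remainder to feedback. High gains suppress this remainder, but they amplify noise and make the system stiff. When the model is learned by Gaussian Process regression (GPR), data can take the place of gain. This raises the question of how much accuracy a given data set provides.

Beckers, Kulić and Hirche [1, Theorem 1] give an ultimate bound for CTC with a GP model. Its radius is proportional to the largest confidence width on a compact set, which has to contain the closed loop trajectory. The width involves the information gain, and the law feeds back the acceleration.

Evangelisti et al. [2] sharpen the analysis with structured models, and their radius is again proportional to a model error bound. Lederer et al. localize the bound [3] and, in the work closest to ours [4], show that the model error along the reference suffices. They obtain vanishing tracking errors for linear systems with an unknown matched nonlinearity. The confidence widths have also been tightened [5,6]. All these radii are at least proportional to a pointwise model error bound. Smaller errors have been obtained by other means, namely very steep or discontinuous feedback [7,8] and online adaptation [9,10].

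We keep the setting of [1], with fixed noisy data and static feedback, and draw on three known facts. Integrals of a function can be estimated faster than its values [11,12]. Posterior correlations matter for trajectory prediction [13]. Stable systems respond to averages of a disturbance [14].

**Contributions:** Theorem 1 bounds the tracking error, for every data set, through the posterior variance of the *impulse* of the unknown forces along the reference. It needs neither acceleration feedback nor a prior bound on the trajectory. Theorem 2 gives lower bounds for all static state feedbacks with bounded gain. For periodic references and models affine in the acceleration, the two bounds agree for every data set up to the square root of a logarithm. Proposition 1 attains the optimal order $m^{-1/2}$ with no logarithm, using data that the closed loop can collect itself. Proposition 2 shows a polynomial separation from all pointwise bounds.

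## 2 Preliminaries and Definitions

We write $a\lesssim b$ or $a=O(b)$ when the implied constant does not depend on the training data, their number $m$, the confidence level $\delta$, or time. The $i$-th unit vector is $\mathbf 1_i$.

Let $q\in\mathbb R^n$, $x=(\dot q,q)$, $p=(\ddot q,\dot q,q)$ and $N=3n$. As in [1], the plant is

$$F(p):=H(q)\ddot q+C(q,\dot q)\dot q+g(q)-f_u(p)=u, \tag{1}$$

and all terms of $F$ may be unknown.

**Assumption 1.** The reference $p_d=(\ddot q_d,\dot q_d,q_d)$ is bounded and Lipschitz in time with constant $v$.

Fix any $\lambda>0$. With $e=q-q_d$, the tracking error is measured by

$$s=\dot e+\lambda e,\qquad E=\max\{\|s\|,\lambda\|e\|\}.$$

Thus $\|e\|\le E/\lambda$ and $\|\dot e\|\le 2E$.

**Assumption 2.** $F$ is $C^1$. Let $M=\partial F/\partial\ddot q$. There are $R\in(0,\infty]$ and known constants $h_1,h_2>0$ and $L,L_a\ge0$ such that

$$y^\top M(p)y\ge h_1\|y\|^2,\qquad \|M(p)\|\le h_2,\qquad \|M(p)-M(p')\|\le L\|p-p'\|$$

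for all $y$ and all $p,p'$ with states in $\mathcal X=\{x: E(t,x)<R\text{ for some }t\}$. If $x=x'$, the last bound holds with $L_a$ in place of $L$.

For $x\in\mathcal X$, the map $F(\cdot,x)$ is strongly monotone and hence bijective. By the implicit function theorem, (1) determines $\ddot q$ as a $C^1$ function of $(u,x)$.

**Remark 1.** We say that $F$ has *standard form* if $F(p)=A(q)\ddot q+b(x)$. In that case $L_a=0$. If $f_u$ does not depend on $\ddot q$, the inequalities of Assumption 2 hold for every finite $R$, even for unbounded $H$. If in addition the plant is a manipulator with revolute joints, they hold for $R=\infty$.

### 2.1 Gaussian Process Regression

Let $k$ be a fixed $C^4$ covariance function on $\mathbb R^N$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi(p)=k(p,\cdot)$. Then $\phi$ is $C^2$ as a map into $\mathcal H$, and $\partial_af(p)=\langle\partial_a\phi(p),f\rangle$ for $f\in\mathcal H$ [15, Lemma 4.34 and Corollary 4.36].

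Let $X=(p^1,\dots,p^m)$ be the training inputs, $K$ their Gram matrix, and $f(X)$ the vector of values of $f$ on $X$. For outputs $Y_i\in\mathbb R^m$ with noise variance $\sigma^2>0$, the $i$-th posterior mean is

$$\mu_i(p)=k(p,X)^\top(K+\sigma^2I)^{-1}Y_i.$$

For $\psi\in\mathcal H$, the posterior variance of the functional $\langle\psi,\cdot\rangle$ is

$$\operatorname{sd}(\psi)^2=\|\psi\|_k^2-\psi(X)^\top(K+\sigma^2I)^{-1}\psi(X).$$

The usual posterior standard deviation is $\sigma_0(p)=\operatorname{sd}(\phi(p))$. For derivatives we use $\sigma_1(p)=\max_a\operatorname{sd}(\partial_a\phi(p))$.

## 3 Gaussian Process Model

Let $\hat F(p)=\hat H(q)\ddot q+\hat C(q,\dot q)\dot q+\hat g(q)$ be any $C^1$ nominal model. The GP learns the residual $\tilde\tau=F-\hat F$ from the outputs $Y_i=\tilde\tau_i(X)+\eta_i$.

**Assumption 3.** On each compact $\Omega\subset\mathbb R^N$, every $\tilde\tau_i$ coincides with an element of $\mathcal H$ whose norm is at most a known $B(\Omega)$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$. The inputs and the reference lie in the interior of a fixed cube $\Omega_*=[-l_*,l_*]^N$ with $l_*\in\mathbb N$.

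Probabilities are conditional on $X$ unless stated otherwise.

### 3.1 Model error

The following facts are well known for point evaluations [16,17]. We need them for general functionals.

**Lemma 1.** Let $\psi\in\mathcal H$.

(i) $\operatorname{sd}(\psi)^2=\min_{w}\big(\|\psi-\sum_jw_j\phi(p^j)\|_k^2+\sigma^2\|w\|^2\big)$. In particular, $\operatorname{sd}$ is a seminorm and $\operatorname{sd}(\psi)\le\|\psi\|_k$.

(ii) There are jointly Gaussian centred variables $Z_i(\psi)$, linear and continuous in $\psi$, with standard deviation at most $\operatorname{sd}(\psi)$, such that

$$|\langle\psi,\mu_i-f\rangle-Z_i(\psi)|\le\|f\|_k\operatorname{sd}(\psi)$$

for every $f\in\mathcal H$ with $f(X)=\tilde\tau_i(X)$.

(iii) $\operatorname{sd}(\psi)=\max\{\langle\psi,f\rangle:\|f\|_k^2+\sigma^{-2}\|f(X)\|^2\le1\}$.

*Proof.* The normal equations give the minimizer $w=(K+\sigma^2I)^{-1}\psi(X)$, and substitution gives (i). Put $\psi^\perp=\psi-\sum_jw_j\phi(p^j)$. Then

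$$\langle\psi,f\rangle=\langle\psi^\perp,f\rangle+w^\top f(X),\qquad \langle\psi,\mu_i\rangle=w^\top Y_i.$$

This proves (ii) with $Z_i(\psi)=w^\top\eta_i$. By the first identity and Cauchy-Schwarz, the maximum in (iii) is at most $\operatorname{sd}(\psi)$. If $\operatorname{sd}(\psi)>0$, equality holds for $f=\psi^\perp/\operatorname{sd}(\psi)$, because $\psi^\perp(X)=\sigma^2w$. ∎

The impulse of a force along the reference over a time interval $J$ is represented by

$$\psi_J=\int_J\phi(p_d(t))\,dt.$$

Its variance $\operatorname{sd}(\psi_J)^2$ is the integral of the posterior covariance over $J\times J$. With $\theta_j=2^{1-2^j}$, define

$$\omega(\theta)=\sup_{|J|\le\theta/\lambda}\operatorname{sd}(\psi_J),\qquad \bar\omega=\sum_{j\ge0}2^{j/2}\omega(\theta_j),\qquad \bar\sigma=\sup_t\sigma_0(p_d(t)).$$

Appendix B shows that $\bar\omega\le2\bar\sigma/\lambda$ and, if $\omega(1)>0$, that

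$$\omega(1)\le\bar\omega\le7\,\omega(1)\sqrt{1+\log_2\frac{\bar\sigma}{\lambda\,\omega(1)}}. \tag{2}$$

**Lemma 2.** Let $\varepsilon=\mu-\tilde\tau$, $\delta\in(0,1)$ and $\varrho\in(0,1]$. There is an explicit locally Lipschitz function $\beta$ on $\mathbb R^N$ that does not depend on the data, satisfies $\beta^2\lesssim\ln\frac{2}{\varrho(1-\delta)}$ on each compact set, and has the following property. Put

$$\Delta_0=\beta\sigma_0+\varrho,\qquad \Delta_1=\beta\sigma_1+\varrho,\qquad \bar\Delta=\sup_t\Delta_0(p_d(t)),$$

$$\tilde\beta(t)=\sqrt n\left(B(\Omega_*)+3\sqrt{2\ln\frac{16n(\lambda t+2)^2}{1-\delta}}\right).$$

With probability at least $\delta$,

$$\|\varepsilon(p)\|\le\Delta_0(p),\qquad\|D\varepsilon(p)\|\le\Delta_1(p)\qquad\text{for all }p\in\mathbb R^N, \tag{3}$$

and, for all $t$ and all intervals $J\subset[0,t]$ with $|J|\le1/\lambda$,

$$\Big\|\int_J\varepsilon(p_d(t'))\,dt'\Big\|\le\iota(t):=\min\{\tilde\beta(t)\bar\omega,\ \bar\Delta/\lambda\}. \tag{4}$$

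*Proof.* See Appendix A. ∎

If the reference has period $T$, every such interval can be shifted into $[0,T+1/\lambda]$. In that case we always replace $t$ by $\min\{t,T+1/\lambda\}$ in $\tilde\beta(t)$.

## 4 Tracking control with GPR

We evaluate the model at the commanded acceleration, as in [7], and add damping on the sliding variable $s$ of [18]. Adapting the gain to the model confidence is the idea of [1]. Here the gain responds mainly to the uncertainty of the model's derivative. Define

$$a=\ddot q_d-2\lambda\dot e-\lambda^2e,\qquad p_c=(a,\dot q,q),\qquad c_\lambda=3\lambda+2+\frac1\lambda,\qquad\chi=\frac{h_2^2}{h_1^2},$$

$$\Gamma=\int_0^1\Delta_1\big(p_d+\theta(p_c-p_d)\big)\,d\theta+\frac L{h_1}\Delta_0(p_d),\qquad \kappa=\chi\max\Big\{0,\ 6c_\lambda\Gamma-\frac{\lambda h_1}2\Big\}.$$

Where the model is accurate enough, $\kappa=0$ and only the base gains $2\lambda$ and $\lambda^2$ remain.

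**Theorem 1.** Let Assumptions 1–3 hold and set

$$r(t)=\max\left\{\frac{12\chi}{h_1}\Big(1+\frac{Lv}{\lambda h_1}\Big)\iota(t),\ \ \frac{6L_a}{\lambda h_1^3}\bar\Delta^2\right\}. \tag{5}$$

Suppose that $\sup_tr(t)<R$. Then the control law

$$u=\hat H(q)a+\hat C(q,\dot q)\dot q+\hat g(q)+\mu(p_c)-\kappa s \tag{6}$$

has the following property with probability at least $\delta$. For every initial state with $3E(0)<R$, the closed loop has a unique solution on $[0,\infty)$, and

$$E(t)\le\max\{3E(0)\exp(-\lambda t/2),\ r(t)\}\qquad\text{for all }t\ge0. \tag{7}$$

For $R=\infty$, both conditions are void, so the result is global and holds for every data set. For plants in standard form, the second term of (5) vanishes.

The proof uses two lemmas. Both are deterministic consequences of (3) and (4). The first isolates the model error on the reference, $\varepsilon_d(t)=\varepsilon(p_d(t))$. We write $M_d(t)=M(p_d(t))$.

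**Lemma 3.** While $E<R$, the closed loop satisfies

$$\dot s=-\lambda s-\kappa M_1^{-1}s+M_d^{-1}\varepsilon_d+w,\qquad \|w\|\le\frac{c_\lambda\Gamma}{h_1}E+\frac{L_a\bar\Delta^2}{2h_1^3}. \tag{8}$$

Here $\|M_1^{-1}\|\le1/h_1$ and $y^\top M_1^{-1}y\ge\|y\|^2/(\chi h_1)$ for all $y$.

*Proof.* We have $\dot s=-\lambda s+\ddot q-a$. Also

$$p_c-p_d=(-2\lambda s+\lambda^2e,\ s-\lambda e,\ e),$$

so $\|p_c-p_d\|\le c_\lambda E$. By (1) and (6),

$$F(\ddot q,x)=F(a,x)+\varepsilon(p_c)-\kappa s.$$

Define $a'$ by $F(a',x)=F(a,x)+\varepsilon_d$. Let $M_1$ and $M_2$ be the averages of $M(\cdot,x)$ over the segments $[a',\ddot q]$ and $[a,a']$. Then

$$M_1(\ddot q-a')=\varepsilon(p_c)-\varepsilon_d-\kappa s,\qquad M_2(a'-a)=\varepsilon_d.$$

Both averages satisfy the first two bounds of Assumption 2, so their inverses have norm at most $1/h_1$. Moreover,

$$y^\top M_1^{-1}y\ge h_1\|M_1^{-1}y\|^2\ge h_1\|y\|^2/h_2^2.$$

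The differential equation in (8) holds with

$$w=M_1^{-1}(\varepsilon(p_c)-\varepsilon_d)+(M_2^{-1}-M_d^{-1})\varepsilon_d.$$

By (3), $\|\varepsilon(p_c)-\varepsilon_d\|$ is at most $c_\lambda E$ times the integral in $\Gamma$. Since $\|a'-a\|\le\|\varepsilon_d\|/h_1$,

$$\|M_2^{-1}-M_d^{-1}\|\le\frac{\|M_2-M_d\|}{h_1^2}\le\frac1{h_1^2}\Big(Lc_\lambda E+\frac{L_a\|\varepsilon_d\|}{2h_1}\Big).$$

Inserting $\|\varepsilon_d\|\le\Delta_0(p_d)\le\bar\Delta$ gives the bound on $w$. ∎

Bounding $M_d^{-1}\varepsilon_d$ by its norm would return us to a pointwise radius. We remove it instead by a change of variables, as in averaging theory.

**Lemma 4.** The solution of $\dot\xi=-\lambda\xi+M_d^{-1}\varepsilon_d$ with $\xi(0)=0$ satisfies $\|\xi(t)\|\le r(t)/(6\chi)$.

*Proof.* Fix $t$ and put $P(t')=\int_{t'}^t\varepsilon_d$. Splitting $[t',t]$ into intervals of length at most $1/\lambda$ gives $\|P(t')\|\le(1+\lambda(t-t'))\iota(t)$. The function $M_d^{-1}$ is Lipschitz with constant $Lv/h_1^2$. Integration by parts yields

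$$\xi(t)=\exp(-\lambda t)M_d^{-1}(0)P(0)+\int_0^t\exp(-\lambda(t-t'))\Big(\lambda M_d^{-1}+\frac{dM_d^{-1}}{dt'}\Big)P(t')\,dt'.$$

Since $\lambda\int_0^t\exp(-\lambda y)(1+\lambda y)\,dy=2-(2+\lambda t)\exp(-\lambda t)$, we obtain

$$\|\xi(t)\|\le\frac{2\iota(t)}{h_1}\Big(1+\frac{Lv}{\lambda h_1}\Big)\le\frac{r(t)}{6\chi}.\qquad∎$$

*Proof of Theorem 1.* Work on the event of Lemma 2. By Lemma 1(i), $\sigma_0$ and $\sigma_1$ are locally Lipschitz. Hence the closed loop is continuous in $t$ and locally Lipschitz in $x$, and it has a unique maximal solution in $\{E<R\}$.

Fix $t_1$ in the interval of existence and put $r=r(t_1)$. As $r(\cdot)$ is nondecreasing, $\|\xi\|\le r/(6\chi)$ on $[0,t_1]$. Consider

$$V=\max\{\|s-\xi\|,\ \lambda\|e\|/3\}.$$

At a time with $V>r/3$, we have

$$\|\xi\|\le\frac V{2\chi}\le\frac V2,\qquad E\le3V,\qquad\frac{L_a\bar\Delta^2}{2h_1^3}\le\frac{\lambda V}4.$$

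If $V=\lambda\|e\|/3$, then $\dot e=-\lambda e+(s-\xi)+\xi$ gives

$$\frac d{dt}\frac{\lambda\|e\|}3\le\frac\lambda3\Big(-3V+V+\frac V2\Big)=-\frac\lambda2V.$$

If $V=\|s-\xi\|$, then (8) gives

$$\frac d{dt}(s-\xi)=-\lambda(s-\xi)-\kappa M_1^{-1}(s-\xi)-\kappa M_1^{-1}\xi+w.$$

By the choice of $\kappa$,

$$\frac d{dt}\|s-\xi\|\le\Big(-\lambda-\frac\kappa{\chi h_1}+\frac\kappa{2\chi h_1}+\frac{3c_\lambda\Gamma}{h_1}+\frac\lambda4\Big)V\le-\frac\lambda2V.$$

So the upper right derivative of $V$ is at most $-\lambda V/2$ whenever $V>r/3$. It follows that

$$V(t_1)\le\max\{V(0)\exp(-\lambda t_1/2),\ r/3\}.$$

Since $V(0)\le E(0)$ and $E\le3\max\{V,r/3\}$, this proves (7) at $t_1$. By (7), $E$ stays below a finite constant smaller than $R$, so the solution extends to $[0,\infty)$. ∎

**Remark 2.** The second entry of the minimum in (4) already gives a radius of the type in [1], with the supremum taken over the reference only and with no information gain. The first entry is the source of the faster rates.

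We next show that the impulse variance cannot be avoided. A *design* is a measurable rule that maps the data to a feedback $u=\pi(t,x)$. For a given plant, it *attains radius $r$ with gain $\bar K$ on $J$* if, with probability at least $\delta$, the closed loop has a solution on $J$ along which

$$E\le r,\qquad\|\pi(t,x(t))-\pi(t,x_d(t))\|\le\bar Kr.$$

The second inequality follows from the first for any feedback that is $\bar K$-Lipschitz in the norm defining $E$. The feed-forward term $\pi(t,x_d(t))$ is unrestricted.

**Theorem 2.** Let $F$ be $C^1$ and in standard form, and let Assumption 1 hold. There is $c>0$, depending only on $F,k,\lambda$ and $q_d$, such that the following holds for $\delta\ge0.9$, $r\le1$ and $|J|\le1/\lambda$.

(a) Let $k(p,p')=k_0(x,x')+\ddot q^\top\ddot q'\,k_1(q,q')$. Fix any training inputs and $0<\vartheta\le1/2$. If a design attains radius $r$ with gain $\bar K$ on $J$ for all plants $F+f\mathbf 1_1$ with $\|f\|_k\le\vartheta$, then

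$$(1+\bar K)\,r\ge c\,\vartheta\operatorname{sd}(\psi_J).$$

(b) Let the design also choose the $m$ inputs, each as a function of the earlier outputs. Put $\vartheta=\sigma\sqrt{\frac1{2m}\ln\frac1{8(1-\delta)}}$. If the design attains radius $r$ with gain $\bar K$ on $J$ for both plants $F\pm\vartheta\mathbf 1_1$, then

$$(1+\bar K)\,r\ge c\,\vartheta\,|J|.$$

*Proof.* We show that good tracking yields a good estimate of the impulse. We then apply the two-point argument familiar from the estimation of linear functionals [19].

In (a), let $f$ be $\vartheta$ times the maximizer in Lemma 1(iii) for $\psi_J$. Every element of $\mathcal H$ has standard form, because the functions $\phi(p)$ do and the form is preserved by linear combinations and pointwise limits. In (b), let $f\equiv\vartheta$. Write

$$F_\pm=F\pm f\mathbf 1_1=A_\pm(q)\ddot q+b_\pm(x).$$

In both cases, $A_\pm$ and the first derivatives of $A_\pm$ and $b_\pm$ are bounded on compact sets in terms of $F$ and $k$ alone.

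Along a solution with $E\le r\le1$, the state stays in a fixed compact set, and

$$F_\pm(p)-F_\pm(p_d)=A_\pm(q)\ddot e+\big[F_\pm(\ddot q_d,x)-F_\pm(\ddot q_d,x_d)\big].$$

The bracket is $O(r)$. The integral of the first term over $J$ is also $O(r)$, by integration by parts and $\|\dot e\|\le2r$. Since $F_\pm(p)=\pi(t,x)$, the statistic $\Pi=\int_J\pi(t,x_d(t))\,dt$ satisfies

$$\Big\|\Pi-\int_JF_\pm(p_d)\,dt\Big\|\le\frac{(1+\bar K)r}{c} \tag{9}$$

for a suitable $c>0$. Let $\mathcal A_\pm$ be the event (9), and let $\mathrm P_\pm$ be the law of the data under $F_\pm$. By hypothesis, $\mathrm P_\pm(\mathcal A_\pm)\ge\delta$.

The claim in both cases is $(1+\bar K)r\ge c\int_Jf(p_d)\,dt$. If it fails, $\mathcal A_+$ and $\mathcal A_-$ are disjoint. The Bretagnolle-Huber inequality [20, Theorem 14.2] states that, for every event $\mathcal A$,

$$\mathrm P_+(\mathcal A^c)+\mathrm P_-(\mathcal A)\ge\tfrac12\exp(-\mathrm{KL}),$$

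where $\mathrm{KL}$ is the Kullback-Leibler divergence of $\mathrm P_+$ from $\mathrm P_-$. Taking $\mathcal A=\mathcal A_+$ gives $\exp(-\mathrm{KL})\le4(1-\delta)$.

In (a), $\mathrm{KL}=2\|f(X)\|^2/\sigma^2\le1/2$, so $\exp(-\mathrm{KL})>0.6>4(1-\delta)$. In (b), the chain rule gives $\mathrm{KL}=2m\vartheta^2/\sigma^2$, so $\exp(-\mathrm{KL})=8(1-\delta)$. Both are contradictions. ∎

**Remark 3.** The law (6) belongs to the class in Theorem 2. On the event (3) and for $E\le1$,

$$\|\pi(t,x)-\pi(t,x_d)\|=\|F(p_c)-F(p_d)+\varepsilon(p_c)-\varepsilon_d-\kappa s\|\lesssim(1+\Gamma)E.$$

For fixed $\delta$ and $\varrho$, Lemma 1(i) bounds $\Gamma$ independently of the data. For finite $R$ and small fixed $\vartheta$, the plants in (a) satisfy Assumptions 2 and 3 with common constants whenever $F$ satisfies them. If the reference is periodic, $J$ can be shifted past any transient. In this setting, for every data set with $\sup_tr(t)<\min\{1,R\}$, the optimal ultimate radius therefore lies between constant multiples of $\omega(1)$ and $\bar\omega$. By (2), these differ by at most the square root of a logarithm.

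### 4.1 Design guidelines

By Theorems 1 and 2, data should be placed to reduce the impulse variance. For a reference with period $T$, it is enough to record $N+1$ slightly perturbed motions.

Let $y_0=0$, and let $y_1,\dots,y_N$ be the functions $\mathbf 1_i$, $\mathbf 1_i\sin(2\pi t/T)$ and $\mathbf 1_i\cos(2\pi t/T)$ for $i=1,\dots,n$. Put $W_l=(\ddot y_l,\dot y_l,y_l)$. The determinant of $W=[W_1,\dots,W_N]$ is, up to sign, a product of constant nonzero Wronskians. Hence $c_W=\max_t\|W(t)^{-1}\|$ is finite.

Let $m=(N+1)\bar m$, $t_j=jT/\bar m$ and $\rho=m^{-1/4}$. We call a data set *aligned* if its inputs can be indexed so that

$$\|p^{j,l}-p_d(t_j)-\rho W_l(t_j)\|\le\frac{\rho}{4c_W\sqrt N},\qquad 0\le j<\bar m,\quad 0\le l\le N. \tag{10}$$

The experiments thus need only follow $q_d+\rho y_l$ with accuracy of order $m^{-1/4}$.

**Proposition 1.** Let Assumptions 1–3 hold with a periodic reference. There is $m_0$ such that the following holds for every aligned data set with $m\ge m_0$, for $\varrho=1/m$ and for $\delta\le1-1/m$.

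(i) The radius satisfies $\displaystyle\sup_tr(t)\lesssim\sqrt{\frac1m\ln\frac2{1-\delta}}$.

(ii) $\kappa=0$ whenever $E\le m^{-1/4}$, and in particular on the ultimate ball.

(iii) On the event (3), apply the law (6) to the references $q_d+(2m)^{-1/4}y_l$, with initial errors below $R/6$. After a transient, these runs yield the inputs of an aligned data set of size $2m$.

*Proof.* Let $P_j$ have the columns $(p^{j,l}-p^{j,0})/\rho$ for $l=1,\dots,N$. By (10), $\|P_j-W(t_j)\|\le1/(2c_W)$, so $\|P_j^{-1}\|\le2c_W$. Taylor expansion in $\mathcal H$ gives

$$\rho^{-1}\big(\phi(p^{j,l})-\phi(p^{j,0})\big)=D\phi(p_d(t_j))P_j\mathbf 1_l+O(\rho),$$

$$\phi(p_d(t_j))=\phi(p^{j,0})-D\phi(p_d(t_j))\big(p^{j,0}-p_d(t_j)\big)+O(\rho^2).$$

By the first line, $\partial_a\phi(p_d(t_j))$ is a combination of $\phi(p^{j,0}),\dots,\phi(p^{j,N})$ with coefficients $O(1/\rho)$ and error $O(\rho)$. By the second, $\phi(p_d(t_j))$ is such a combination with coefficients $O(1)$ and error $O(\rho^2)$. Different $j$ use different samples. Lemma 1(i) therefore gives, for all $b\in\mathbb R^{\bar m}$,

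$$\begin{aligned}\operatorname{sd}\Big(\sum_jb_j\phi(p_d(t_j))\Big)&\lesssim\rho^2\|b\|_1+\|b\|_2,\\ \operatorname{sd}\Big(\sum_jb_j\partial_a\phi(p_d(t_j))\Big)&\lesssim\rho\|b\|_1+\|b\|_2/\rho.\end{aligned} \tag{11}$$

We first bound the impulses. For $|J|\le\theta/\lambda$ with $\theta\le1$, let $b_j$ be the measure of the times in $J$ that fall in $[t_j,t_{j+1})$ modulo $T$. Then $\|b\|_1=|J|$ and $b_j\lesssim1/m$, so $\|b\|_2\lesssim\sqrt{\theta/m}$. The first sum in (11) differs from $\psi_J$ by $O(\theta/m)$ in norm. Hence $\omega(\theta)\lesssim\sqrt{\theta/m}$ and

$$\bar\omega\lesssim m^{-1/2}. \tag{12}$$

For point values, let $b$ average over the $\lceil m^{2/3}\rceil$ sampling times nearest to $t$ modulo $T$. These lie within $O(m^{-1/3})$ of $t$, and $\|b\|_2\le m^{-1/3}$. So (11) gives $\sigma_0(p_d)\lesssim m^{-1/3}$ and $\sigma_1(p_d)\lesssim m^{-1/12}$. For $\|p-p_d\|\lesssim\rho$, Taylor expansion gives

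$$\sigma_0(p)\lesssim\sigma_0(p_d)+\rho\,\sigma_1(p_d)+\rho^2,\qquad\sigma_1(p)\lesssim\sigma_1(p_d)+\rho.$$

As $\beta\lesssim\sqrt{\ln m}$, all such $p$ satisfy

$$\Delta_0(p)\lesssim m^{-1/3}\sqrt{\ln m},\qquad\Delta_1(p)\lesssim m^{-1/12}\sqrt{\ln m}. \tag{13}$$

In particular, $\bar\Delta^2\lesssim m^{-1/2}$. Together with (5) and (12), this proves (i). By (13), $\Gamma\to0$ uniformly on $\{E\le\rho\}$, which proves (ii).

For (iii), each new reference is within $O(\rho)$ of $p_d$. For large $m$, Assumption 2 holds for it with $R/2$ in place of $R$. The event (3) does not depend on the reference, and it implies (4) with $\iota=\bar\Delta/\lambda$ evaluated on the new reference. The proof of Theorem 1 and (13) show that eventually $E\lesssim m^{-1/3}\sqrt{\ln m}$ and $\kappa=0$. Then $\|\ddot q-a\|\le\Delta_0(p_c)/h_1$. So $p(t)$ is within $O(m^{-1/3}\sqrt{\ln m})=o(\rho)$ of the new reference, which gives (10) for size $2m$. ∎

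Theorem 2(b) shows that (i) is optimal in both $m$ and $\delta$, for $\delta\ge0.9$, on any class of plants that contains a plant in standard form and its small constant offsets.

Part (iii) can be iterated from one aligned seed set of size $m_1\ge m_0$, whose accuracy does not depend on the target radius. Each stage uses only its new samples, so the noise is independent of the inputs. With $\delta=1-1/m$ at size $m$, the whole procedure fails with probability at most $2/m_1$. It reaches size $m$ with fewer than $2m$ samples in total.

## 5 Analytical Illustration

### 5.1 Case study

Let $k$ be a Matérn kernel with smoothness $\nu>2$. Its RKHS is the Sobolev space of order $\bar\nu=\nu+N/2$, with an equivalent norm [16]. Every smooth residual therefore has a finite $B(\Omega)$.

**Proposition 2.**

(i) For any $m$ inputs, $\sup_\Omega\sigma_0\gtrsim m^{-\nu/(2\nu+N)}$ on each fixed set $\Omega$ with nonempty interior. If $p_d$ is not constant, then $\bar\sigma\gtrsim m^{-\nu/(2\nu+1)}$.

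(ii) Let $\bar\nu$ be an integer, let the inputs be the cell centres of a uniform grid on $\Omega_*$, and let $\|\dot x_d\|\ge v_0>0$. For large $m$, $\varrho=1/m$ and $\delta\le1-1/m$,

$$r(t)\lesssim\tilde\beta(t)\,m^{-(\nu+1/2)/(2\nu+N)},$$

and $\kappa=0$ whenever $E\le r(t)$. The reference need not be periodic.

*Proof.* (i) We use the classical bump construction [21]. Put $d=N$ for $\Omega$ and $d=1$ for the reference curve, and let $h=m^{-1/(2\nu+d)}$. The set contains the centres of $\gtrsim h^{-d}$ disjoint balls of radius $h$. One of these balls, with centre $p_*$, holds $O(mh^d)$ inputs.

Take a smooth $\zeta$ supported in the unit ball with $\zeta(0)=1$, and put $f(p)=h^\nu\zeta((p-p_*)/h)$. Then $\|f\|_k\lesssim1$ by scaling, and $\|f(X)\|^2\lesssim mh^{d+2\nu}=1$. Lemma 1(iii) gives $\sigma_0(p_*)\gtrsim h^\nu$.

(ii) Cover $\Omega_*$, with bounded overlap, by cubes $Q$ made of grid cells, with side $h\asymp m^{-1/(2\nu+N)}$. Each holds $\asymp h^{-2\nu}$ inputs. Let $f$ satisfy the constraint in Lemma 1(iii), and put

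$$a_Q^2=|f|_{H^{\bar\nu}(Q)}^2+\sum_{p^j\in Q}f(p^j)^2,\qquad\text{so that}\qquad\sum_Qa_Q^2\lesssim1.$$

By the Bramble-Hilbert lemma and the Sobolev embedding [22, Chapter 4], there is a polynomial $f_Q$ of degree below $\bar\nu$ with $\sup_Q|f-f_Q|\lesssim h^\nu|f|_{H^{\bar\nu}(Q)}$. On these polynomials, the supremum over $Q$ is bounded by a constant times the root mean square over the grid points in $Q$. Indeed, after rescaling, the latter converges to the $L^2$ norm on a fixed finite-dimensional space. Hence $\sup_Q|f|\lesssim h^\nu a_Q$.

It follows that $\sigma_0\lesssim h^\nu$ on $\Omega_*$. A difference quotient with step $h$ then gives $\sigma_1\lesssim h^{\nu-1}+h$.

On each time interval of length $v_0/(2v)$, the state $x_d$ advances along a fixed direction at speed at least $v_0/2$. So the time $t_Q$ that $p_d$ spends in $Q$ during an interval $J$ with $|J|\le1/\lambda$ is $O(h)$. By Cauchy-Schwarz,

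$$\langle\psi_J,f\rangle\lesssim h^\nu\sum_Qt_Qa_Q\lesssim h^\nu\Big(\sum_Qt_Q^2\Big)^{1/2}\lesssim h^{\nu+1/2}|J|^{1/2}.$$

Thus $\bar\omega\lesssim h^{\nu+1/2}$, while $\bar\Delta^2\lesssim h^{2\nu}\ln m\lesssim h^{\nu+1/2}$. This bounds (5). Finally, $r(t)\lesssim\bar\Delta\lesssim h$ for all $t$, so $\Gamma\lesssim h\sqrt{\ln m}\to0$ on $\{E\le r(t)\}$. ∎

Table 1 evaluates these results for a two-link manipulator.

**Table 1.** Order of the certified radius for $n=2$, $\nu=3$, bounded gains and a periodic reference with $\|\dot x_d\|\ge v_0$.

| Radius proportional to | Data | Radius | Samples for radius $r$ |
|---|---|---|---|
| Confidence width on a compact set, as in [1] | any | at best $m^{-1/4}$ | at least $r^{-4}$ |
| Impulse bound (Theorem 1) | grid | $m^{-7/24}$ | $r^{-24/7}$ |
| Confidence width on the reference, as in [4] | any | at best $m^{-3/7}$ | at least $r^{-7/3}$ |
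| Impulse bound (Theorem 1) | aligned | $m^{-1/2}$ (optimal) | $r^{-2}$ |

### 5.2 Discussion

Sharper pointwise confidence bounds cannot close the gap in Table 1. The two-point argument of Theorem 2, applied to $\phi(p)$ in place of $\psi_J$, shows that every estimator has a worst-case error of order at least $\sigma_0(p)$ over an RKHS ball. The improvement comes from cancellation of the model error along the motion. For very smooth kernels, such as the squared exponential, it may be only logarithmic.

Compared with [1], we additionally assume a $C^4$ kernel, a Lipschitz reference acceleration, noise independent of the inputs, and Assumption 2. Our gains are scalar and use known bounds $B,h_1,h_2,L$. The constants are not optimized, and $m_0$ can be large when $\lambda$ is small. For nonperiodic references, $\tilde\beta(t)$ grows like $\sqrt{\ln t}$, although (4) keeps the radius bounded.

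Theorem 2 concerns static state feedback that learns about the plant only through the noisy outputs. It does not restrict the discontinuous or adaptive controllers of [8,9,10].

## Conclusion

The tracking accuracy that a data set provides at bounded gain is governed by the posterior variance of the impulse along the reference. A computed torque law without acceleration feedback converges exponentially to a ball determined by this quantity. For periodic tasks, $O(r^{-2})$ noisy samples suffice for radius $r$ at any positive base gain, and this order is optimal.

## A Proof of Lemma 2

We use Fernique's chaining argument [23], and a covering argument in the manner of [5,6].

*Chaining.* Let $Z$ be a centred Gaussian field on $[0,1]^d$ with continuous paths. Suppose its increments over $\|y-y'\|_\infty\le\theta$ have standard deviation at most $\omega_Z(\theta)$. For $\alpha\in(0,1)$, put $z=\sqrt{2\ln(2\cdot4^d/\alpha)}$. We claim that, with probability at least $1-\alpha$,

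$$\sup_y|Z(y)-Z(0)|\le z\sum_{j\ge0}2^{j/2}\omega_Z(\theta_j). \tag{14}$$

For $y\in[0,1)^d$, let $y_j$ be $y$ rounded down to the grid $\theta_j\mathbb Z^d$. Then $y_0=0$ and $y_j\to y$. The grids are nested, so $y_{j+1}$ determines $y_j$. There are thus at most $\theta_{j+1}^{-d}\le\frac124^{d2^j}$ increments $Z(y_{j+1})-Z(y_j)$. Each exceeds $z2^{j/2}\omega_Z(\theta_j)$ in modulus with probability at most $2\exp(-2^jz^2/2)$. The total failure probability is at most $\sum_j(\alpha/2)^{2^j}\le\alpha$. Summing the increments and using continuity gives (14). We also note that $\sum_j2^{j/2}\theta_j<2$.

*Proof of (3).* For each integer $l\ge l_*$, let $\Omega_l=[-l,l]^N$. Let $\psi(\cdot)$ denote any of the $N+1$ maps $\phi,\partial_1\phi,\dots,\partial_N\phi$. Let $\Lambda_l$ be a common Lipschitz constant of these maps on $\Omega_l$ for the maximum norm. Divide $\Omega_l$ into $G^N$ cubes of side $2l/G$, and put

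$$\alpha=\frac{(1-\delta)2^{-l}}{4n(N+1)G^N},\qquad z_l=\sqrt{2\ln(2\cdot4^N/\alpha)}.$$

Fix $i$, $\psi$ and a small cube with lowest corner $p_0$. By the Gaussian tail bound and (14), except with probability $2\alpha$,

$$|Z_i(\psi(p_0))|\le z_l\operatorname{sd}(\psi(p_0)),\qquad|Z_i(\psi(p))-Z_i(\psi(p_0))|\le4z_l\Lambda_ll/G$$

for all $p$ in that cube. Since $\operatorname{sd}(\psi(p_0))\le\operatorname{sd}(\psi(p))+2\Lambda_ll/G$, it follows that

$$|Z_i(\psi(p))|\le z_l\operatorname{sd}(\psi(p))+6z_l\Lambda_ll/G.$$

Choose the least $G$ for which the last term is at most $\varrho/\sqrt{nN}$. For fixed $l$, we have $G\lesssim\varrho^{-2}(1-\delta)^{-1}$, and therefore $z_l^2\lesssim\ln\frac2{\varrho(1-\delta)}$.

By Lemma 1(ii), the bounds (3) hold on $\Omega_l$ with $\beta_l=\sqrt{nN}\,(B(\Omega_l)+z_l)$ in place of $\beta$. Let $\beta(p)$ be a continuous piecewise linear function of $\|p\|_\infty$ that takes the value $\max\{\beta_l:l_*\le l\le l_*+j+1\}$ at each integer $j\ge0$. Then (3) holds everywhere. The failure probabilities over all $l$, $i$, $\psi$ and small cubes sum to at most $(1-\delta)/2$.

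*Proof of (4).* For $j\ge1$ and each $i$, apply (14) with $d=1$ and $\omega_Z=\omega$ to

$$Z(y)=Z_i\big(\psi_{[(j-1)/\lambda,\,(j-1+y)/\lambda]}\big),\qquad\alpha=\frac{1-\delta}{2nj(j+1)}.$$

These failure probabilities sum to $(1-\delta)/2$.

An interval $J\subset[0,t]$ with $|J|\le1/\lambda$ lies in at most two consecutive cells $[(j-1)/\lambda,j/\lambda]$, with $j\le\lambda t+1$. So $Z_i(\psi_J)$ is a signed sum of at most three values controlled by (14), and

$$|Z_i(\psi_J)|\le3\bar\omega\sqrt{2\ln\frac{16n(\lambda t+2)^2}{1-\delta}}.$$

Lemma 1(ii) adds at most $B(\Omega_*)\,\omega(1)\le B(\Omega_*)\,\bar\omega$ per component. This gives the first entry of the minimum in (4). The second follows by integrating (3). ∎

## B Bounds on $\bar\omega$

Since $\operatorname{sd}$ is a continuous seminorm, $\omega(\theta)\le\min\{\omega(1),\theta\bar\sigma/\lambda\}$ for $\theta\le1$. This gives $\bar\omega\le2\bar\sigma/\lambda$. The term $j=0$ gives $\bar\omega\ge\omega(1)$.

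Let $\gamma=\bar\sigma/(\lambda\omega(1))\ge1$, and let $j_*$ be the least index with $\theta_{j_*}\gamma\le1$. Then $2^{j_*}\le2(1+\log_2\gamma)$ and $\theta_{j_*+i}\le\theta_{j_*}\theta_i$. Hence

$$\frac{\bar\omega}{\omega(1)}\le\sum_{j<j_*}2^{j/2}+2^{j_*/2}\sum_{i\ge0}2^{i/2}\theta_i\le(3+\sqrt2)\,2^{j_*/2}\le7\sqrt{1+\log_2\gamma}.\qquad∎$$

## References

[1] T. Beckers, D. Kulić, S. Hirche. Stable Gaussian process based tracking control of Euler-Lagrange systems. *Automatica* 103:390–397, 2019.

[2] G. Evangelisti, C. Della Santina, S. Hirche. Exponentially stable projector-based control of Lagrangian systems with Gaussian processes. arXiv:2406.03224, 2024.

[3] A. Lederer, A. Capone, J. Umlauft, S. Hirche. How training data impacts performance in learning-based control. arXiv:2005.12062, 2020.

[4] A. Lederer, J. Umlauft, S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415, 2023.

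[5] A. Lederer, J. Umlauft, S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.

[6] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, A. Lederer. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757, 2026.

[7] M. K. Helwa, A. Heins, A. P. Schoellig. Provably robust learning-based approach for high-accuracy tracking control of Lagrangian systems. *IEEE Robotics and Automation Letters* 4(2):1587–1594, 2019.

[8] G. Giacomuzzo, M. Abdelwahab, M. Calì, A. Dalla Libera, R. Carli. A robust controller based on Gaussian processes for robotic manipulators with unknown uncertainty. arXiv:2507.11170, 2025.

[9] J. Umlauft, S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. arXiv:1911.06565, 2019.

[10] N. M. Boffi, S. Tu, J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. *Journal of Machine Learning Research* 23, 2022.

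[11] P. J. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31(4), 2003.

[12] R. Tuo, L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

[13] L. Hewing, E. Arcari, L. P. Fröhlich, M. N. Zeilinger. On simulation and trajectory prediction with Gaussian process dynamics. arXiv:1912.10900, 2019.

[14] D. Efimov, E. Fridman. On ISS with respect to average value of disturbances: a time-delay approach. *IEEE Transactions on Automatic Control*, 2024.

[15] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[16] M. Kanagawa, P. Hennig, D. Sejdinovic, B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

[17] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

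[18] J.-J. E. Slotine, W. Li. On the adaptive control of robot manipulators. *International Journal of Robotics Research* 6(3), 1987.

[19] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics* 22(1), 1994.

[20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[21] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8(6), 1980.

[22] S. C. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer, 2008.

[23] X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Mathematics* 480, Springer, 1975.
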